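# A Self-Correcting Method of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

A symmetric matrix $A$ is accessible only through products $Av$, of which at most a known number $E$ are wrong. The wrong products may be chosen by an adversary who watches the whole computation. The other products are exact, and the remaining arithmetic is reliable. It is shown that any iteration that finishes within $T$ products, even when its vectors are slightly perturbed, can be completed with high probability in $T+2E$ products, while only $O(\log 2E)$ of its states are stored. In particular, with sufficient precision, conjugate gradients solves a positive definite system of order $n$ to any prescribed accuracy in $n+2E$ products. At high accuracy no method can do with fewer in the worst case. A second method admits rounding-off errors, and arbitrary errors in all vector operations, at a polylogarithmic cost per error.

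## 1. Introduction

The speed of the conjugate gradient method comes from information accumulated over all its steps, and one wrong product can destroy that information. Hestenes and Stiefel[1] had mistakes of this kind in mind. They offered their orthogonality relations as checks, derived formulas to tell a mistake from a rounding-off error (their section 8.1), and stressed that the iteration can always be restarted. But a wrong product may pass the checks, a check may rest on a wrong product, and a restart gives up what has been accumulated. We ask how much an error really has to cost.

A routine that protects an iteration should meet the following demands.

(1) No product should have to be trusted, and nothing should have to be hidden from the source of the errors.

(2) Errors of any size, in any pattern, should be admitted.

(3) Whatever speed the iteration has on the particular system should be kept.

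(4) The cost of an error should not grow with the order or the condition of the system.

(5) Few vectors should be stored.

The routine given here meets all five. Our results are these.

(a) Suppose $A$ is symmetric, correct products are exact, and the other operations are reliable. If $E$ errors are allowed for and $e\le E$ occur, an iteration of $T$ products is completed, with high probability, in at most $T+E+e$ products. The vectors multiplied undergo an arbitrarily small perturbation, and $T$ refers to the iteration so perturbed (theorem 3:1).

(b) With a small enough perturbation, conjugate gradients keeps the speed it has in exact arithmetic and needs at most $n+E+e$ products (theorem 6:1). For every $n$, $E$, and $e$, this number is the least possible at high accuracy (theorem 7:2). Any proportion of wrong products below one half can be overcome, and one half cannot.

(c) If every vector operation is rounded and any of them may be wrong, a positive definite system with known spectral bounds can still be solved at the Chebyshev order of speed. Each error then costs a polylogarithmic number of operations (theorem 9:1). Here the iteration is a stationary one, not conjugate gradients.

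The main device is to randomize the last digits of each vector before it is multiplied. The symmetry of $A$ then makes every correct product a test of every earlier product, and no product is spent on testing alone. One still does not know which tests to believe. The rest of the routine overcomes this difficulty without losing the constant 2 and without storing the history.

Earlier work on errors in linear solvers uses checksums of the matrix,[2] tests of orthogonality and residual relations,[3] or selected steps carried out reliably.[4] To our knowledge none of it gives a bound like (a) when every product is open to an adversary. Two elementary remedies do apply. One can repeat each product until $E+1$ answers agree, which takes at least $(E+1)T$ products. Or one can multiply $n+2E$ vectors in general position and decode $A$, as in a Reed–Solomon code. This stores the whole matrix and cannot finish early.

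Several ideas come from other subjects. Testing a product against a random vector is due to Freivalds.[5] Protecting an adaptive process by going back is the theme of interactive coding, where logarithmically many stored states have also been used.[6] The general schemes there have an overhead of order at least $\sqrt{TE}$ when errors are rare. A cost of two symbols per error is known for sending a fixed message with noiseless feedback.[7] Tests that are reliable only when the tester is sound were studied by Preparata, Metze, and Chien.[8] Our storage and stopping rules adapt known ways of finding frequent items in a stream.[9] Lower bounds for the number of products in the absence of errors have been given by several authors.[10]

The method is described in section 3 and justified in sections 4 and 5. We do not prove that logarithmic storage is necessary, nor that the sharp count in (a) can be reached when correct products are rounded.

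[1] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409 (1952).

[2] K.-H. Huang and J. A. Abraham, Algorithm-based fault tolerance for matrix operations, IEEE Trans. Computers **33** (1984).

[3] Z. Chen, Online-ABFT, PPoPP (2013); E. Agullo et al., On soft errors in the conjugate gradient method, SIAM J. Sci. Comput. **42** (2020); G. Meurant, Detection and correction of silent errors in the conjugate gradient algorithm, Numer. Algorithms **92** (2023).

[4] P. Bridges, K. Ferreira, M. Heroux, and M. Hoemmen, Fault-tolerant linear solvers via selective reliability (2012); P. Sao and R. Vuduc, Self-stabilizing iterative solvers, ScalA (2013).

[5] R. Freivalds, Probabilistic machines can use less running time, IFIP Congress (1977).

[6] L. J. Schulman, Coding for interactive communication, IEEE Trans. Inform. Theory **42** (1996); B. Haeupler, Interactive channel capacity revisited, FOCS (2014); B. Haeupler and N. Resch, Coding for interactive communication with small memory and applications to robust circuits (2018).

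[7] R. Ahlswede, C. Deppe, and V. Lebedev, Non-binary error correcting codes with noiseless feedback, localized errors, or both, ISIT (2006), following E. R. Berlekamp's thesis, MIT (1964).

[8] F. Preparata, G. Metze, and R. Chien, IEEE Trans. Electronic Computers **16** (1967).

[9] J. Misra and D. Gries, Finding repeated elements (1982); R. Boyer and J. Moore, MJRTY (1991); M. Datar, A. Gionis, P. Indyk, and R. Motwani, Maintaining stream statistics over sliding windows (2002); P. Agarwal et al., Mergeable summaries (2013).

[10] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, The gradient complexity of linear regression, COLT (2020); M. Dereziński, E. Epperly, and R. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842; O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

## 2. Notations and Terminology

The system is $Ax=k$, of order $n$, with $k\ne0$ and solution $h$. We write $(x,y)$ for the scalar product, $|x|$ for the length, and $A^*$ for the transpose. Except in section 8, $A$ is real and symmetric.

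A method submits a vector $v$ and receives a vector $y$. The product is *correct* if $y=Av$, and *wrong* otherwise. The answers come from a *source* that knows $A$, the method, and everything computed or drawn at random so far. It does not know random numbers yet to be drawn. It makes at most $E$ errors, where $E\ge1$ is given. Storage is reliable throughout, and until section 9 so are all operations other than products.

An *iteration* is a deterministic procedure with a *state*. An unfinished state requests the product of $A$ with a vector $q\neq0$. On being given a pair of vectors $(\tilde q,y)$, it passes to a new state. A *finished* state contains the result. We suppose that the new state is defined for every pair; for instance, the iteration may finish when it meets a zero divisor.

Let $0<\eta<1$. An *$\eta$-run* is a run of the iteration in which every pair satisfies

$$y=A\tilde q,\qquad |\tilde q-q|\le\eta|q|. \tag{2:1}$$

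Thus $|y-Aq|\le\eta\|A\|\,|q|$, which is the kind of error that a rounding-off analysis allows in a product.

The *depth* of an unfinished state is the number of steps by which it was derived from the initial state. A finished state has depth $\infty$.

## 3. The Self-Correcting Method (sc-Method)

The method proceeds in *rounds* $t=1,2,\dots$, each with one product. Round $t$ makes a *record*, which consists of the vector $v_t$ submitted, the answer $y_t$, a state, and its depth $d_t$. A round and its record are called *correct* if the product is correct. An integer $M$ is fixed in advance.

*Initial step.* Let record 0 hold the initial state; it counts as correct. Set two integers $U$ and $c$ equal to zero.

*General routine.* Round $t$ has five parts.

(i) *Product.* Let $q$ be the vector requested by the state of record $t-1$, or $q=k$ if that state is finished. Choose a power of two $\lambda$ with $M\sqrt n/\eta\le\lambda|q|<2M\sqrt n/\eta$. Draw $z$ uniformly from $\{0,\dots,M-1\}^n$, and submit

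$$v_t=\lfloor\lambda q\rfloor+z, \tag{3:1}$$

the integer part being taken in each component. Give the pair $(v_t/\lambda,\,y_t/\lambda)$ to the state of record $t-1$. The resulting state is the *proposal*. A finished state is its own proposal.

(ii) *Test.* We say that round $t$, or its record, *accepts* an earlier record $s$ if

$$(v_t,y_s)=(y_t,v_s). \tag{3:2}$$

Record 0 is always accepted. A test is evaluated only when its outcome is needed.

(iii) *Choice.* If record $t-1$ is accepted, the state of record $t$ is the proposal. Otherwise it is the deepest state among the stored records that are accepted.

(iv) *Storage.* For each $j\ge0$ with $2^j\le E$, divide the rounds into consecutive *blocks of level $j$*, each of length $2^j$. A completed block has a *summary*, consisting of at most two of its records with positive integer weights. At level 0 the summary is the single record, with weight 1. At higher levels it is formed from the summaries of the two halves, in two stages.

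- Take in turn each member of the later summary. If it accepts a member of the earlier summary, add its weight to one such member and drop it.
- While three or more records remain, subtract 1 from the weights of three of them, dropping any whose weight becomes zero.

We store record 0, the latest record, the candidate defined below, and the summaries of the seven most recently completed blocks of each level. Everything else is discarded.

(v) *Vote.* Carry out exactly one of the following.

- If $c>0$, there is a *candidate*. Add 1 to $c$ if round $t$ accepts it, and subtract 1 otherwise. The candidate is dropped if $c$ becomes zero.
- If $c=0$ and $d_t=\infty$, make record $t$ the candidate and set $c=1$.
- If $c=0$ and $d_t<\infty$, replace $U$ by the median of $U-1,\ d_t,\ U+1$.

Then stop, and return the result held by the candidate, if

$$c>0\quad\text{and}\quad U-c<t-2E. \tag{3:3}$$

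Our principal result is

**Theorem 3:1.** *Let $A$ be symmetric, and let every $\eta$-run of an iteration finish within $T\ge1$ steps. Let $0<\delta<1$ and $M\ge(T+2E)^2/\delta$. Against any source making at most $E$ errors, the following hold with probability at least $1-\delta$.*

*The sc-method returns the result of an $\eta$-run. It uses at most $T+E+e$ products, where $e$ is the number of wrong ones. It stores $O(\log 2E)$ records. Its tests require on the average at most twelve scalar products per round, together with $O(\log 2E)$ for each error.*

The method need not know $T$; a crude upper bound suffices for choosing $M$. The vectors $v_t$ have integer components of $O(\log(nM/\eta))$ digits. Hence, if $A$ is given in fixed-point form, exact products and exact tests require only integer arithmetic with this many additional digits.

## 4. A General Method of Recovery

The count $T+E+e$ depends on only a few properties of the routine. We isolate them here, since they will serve again in section 9.

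Suppose that certain states are designated *genuine*. The initial state is genuine, a correct round turns a genuine state into a genuine proposal, and a genuine unfinished state has depth at most $T-1$. The test may be of either of two kinds.

(A) A correct round accepts a record if, and only if, the record is correct.

(B) A correct round accepts a record if, and only if, its state is genuine.

Nothing is assumed about what an incorrect round accepts. In case (B) we modify (iii): all stored records are tested in every round, and the deepest is chosen among the accepted states and, if record $t-1$ is accepted, the proposal.

The summaries may be formed in any way, and have any size, provided that they have the following property.

(S) If more than a third of the rounds of a completed block are correct, its summary contains a correct record of that block.

Call a record *sound* if a correct round would accept it. A correct round takes either the state of a sound record or the proposal made from one. By induction, in both cases, correct records are sound and sound records hold genuine states.

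Let $e_t\le E$ be the number of incorrect rounds among the first $t$, and set

$$\sigma_t=t-2e_t. \tag{4:1}$$

This number rises by 1 in a correct round and falls by 1 in an incorrect one.

**Theorem 4:1.** *If round $t$ is correct, then $d_t\ge\sigma_t$.*

The proof is by induction, starting from $d_0=\sigma_0=0$. If round $t-1$ is correct, its record is accepted, and $d_t\ge d_{t-1}+1\ge\sigma_t$.

Suppose that round $t-1$ is incorrect. Then, under either kind of test, $d_t$ is at least the depth of every stored correct record. Put $s=\sigma_t$. We may assume $s\ge1$, and we have $\sigma_{t-1}=s-1$ and $\sigma_{t-2}=s$. Let $t_0$ be the last index before $t-2$ at which $\sigma$ equals $s-1$, and consider

$$I=\{t_0+1,\dots,t-1\}.$$

Let $a$ be its length. Since $\sigma_{t_0}=\sigma_{t-1}$, exactly half of its rounds are correct, and so $a\le2E$. Every correct round $r$ in $I$ has $d_r\ge\sigma_r\ge s$. It is therefore enough to show that one of these records is still stored.

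Let $j\ge0$ be the largest integer with $4(2^j-1)<a$. Then $a<8\cdot2^j$. Also $2^j<E/2+1$, so that $2^j\le E$. Remove from the beginning of $I$ the $x\le2^j-1$ rounds that precede the first boundary between blocks of level $j$. What remains consists of at most seven blocks of level $j$, followed by at most one block of each lower level. These are the most recently completed blocks of their levels, and their summaries are stored.

Together these blocks have $a-x$ rounds, of which at least $a/2-x$ are correct. Since $4x<a$,

$$\frac a2-x>\frac{a-x}{3}.$$

In one of the blocks, then, more than a third of the rounds are correct. Property (S) supplies the required record.

**Theorem 4:2.** *The method stops no later than its $(T+E)$th correct round. When it stops, the candidate holds a genuine finished state.*

Let $Z=c$ if the candidate is sound, $Z=-c$ if it is not, and $Z=0$ if there is none. We claim that after every round

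$$\sigma_t\le U+Z, \tag{4:2a}$$

$$\sigma_t+U-Z\le2T-2. \tag{4:2b}$$

Both hold for $t=0$. There are three cases.

In an incorrect round, $\sigma$ falls by 1. Only one of $U$ and $Z$ can change, and by at most 1. Both inequalities are preserved.

In a correct round that begins with a candidate, or that installs one, $\sigma$ and $Z$ both rise by 1 and $U$ is unchanged. Again both are preserved.

In any other correct round, $Z$ remains zero and the new state is genuine and unfinished. By theorem 4:1, $\sigma_t\le d_t\le T-1$. Let $U'$ be the new value of $U$. Since $\sigma_{t-1}\le U$, we have $\sigma_t\le\min(d_t,U+1)\le U'$, which is (4:2a). If $U'=U-1$, the left side of (4:2b) is unchanged. Otherwise $U'\le d_t$, and that side is at most $2d_t\le2T-2$. This proves the claim.

If the method stops in round $t$, then (3:3) and (4:2a) give

$$U-c<t-2E\le\sigma_t\le U+Z.$$

Hence $Z\ne-c$, and the candidate is sound.

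Finally, suppose that the $(T+E)$th correct round is reached. Its index is $t=T+E+e_t$, and (4:2) gives

$$U-Z\le2T-2-t+2e_t=t-2E-2<\sigma_t\le U+Z.$$

It follows that $Z>0$. Thus $c=Z$, and (3:3) holds.

## 5. Basic Relations in the sc-Method

It remains to verify (A) and (S). Denote the error in round $s$ by $w_s=y_s-Av_s$.

**Theorem 5:1.** *With probability at least $1-\delta/2$, the test (3:2) has property (A) for all pairs of rounds among the first $T+2E$.*

If round $t$ is correct and $s<t$, the symmetry of $A$ gives

$$(v_t,y_s)-(y_t,v_s)=(v_t,Av_s+w_s)-(Av_t,v_s)=(v_t,w_s). \tag{5:1}$$

A correct record is therefore accepted. Property (A) can fail only if, for some $s<t$,

$$w_s\ne0\quad\text{and}\quad(v_t,w_s)=0. \tag{5:2}$$

The vectors $w_s$ and $\lfloor\lambda q\rfloor$ are fixed before the vector $z$ of round $t$ is drawn. Select a nonzero component of $w_s$. Whatever the other components of $z$ may be, at most one value of the corresponding component satisfies (5:2). The event (5:2) thus has probability at most $1/M$. It does not involve the answer $y_t$, so it does not matter that the source sees $v_t$ before answering. There are fewer than $(T+2E)^2/2$ pairs, and the theorem follows.

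**Theorem 5:2.** *If (A) holds, the summaries formed in* (iv) *have property (S).*

Let a block have $\ell$ rounds, of which $g$ are correct. Let $W$ be the total weight of its summary, and $W_0$ the weight on correct records. We show by induction on the level that the summary has at most one correct member, and that

$$W_0\ge g-\frac{\ell-W}{3}. \tag{5:3}$$

This is clear at level 0. Consider the first stage of a merger. By (A), a correct member of the later summary gives its weight to the correct member of the earlier summary if there is one, and otherwise it stays. No member of the earlier summary is dropped. Hence at most one correct record remains, no weight has left the correct records, and the total weight is unchanged. Adding the inequalities for the two halves, we obtain (5:3) at this stage.

Each subtraction in the second stage lowers $W$ by 3 and $W_0$ by at most 1, so it preserves (5:3). If $g>\ell/3$, then (5:3) gives $W_0>0$, which is (S).

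We can now prove theorem 3:1. Each component of $v_t$ differs from that of $\lambda q$ by at most $M$. Hence

$$|v_t/\lambda-q|\le M\sqrt n/\lambda\le\eta|q|,$$

and a correct round supplies a pair satisfying (2:1). Call a state, with its depth, genuine if it occurs in an $\eta$-run. On the event of theorem 5:1, all hypotheses of section 4 hold during the first $T+2E$ rounds. These include at least $T+E$ correct rounds, unless the method stops sooner. Theorem 4:2 gives the assertions about the result and the number of products.

There are $1+\lfloor\log_2E\rfloor$ levels, with at most fourteen stored records at each. A round tests its predecessor and the candidate. There are fewer mergers than rounds, and each takes at most four tests. This accounts for six tests, or twelve scalar products, per round. A search of the stored records occurs only when a round rejects its predecessor. One of the two is then incorrect, so there are at most $2e$ searches. This completes the proof.

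## 6. Application to the Conjugate Gradient Method

Let the eigenvalues of $A$ lie in $[1/\kappa,1]$, let $|k|=1$, and let $0<\varepsilon<1$. The state is $(x,r,p)$, initially $(0,k,k)$, and it requests the product $Ap$. Given a pair $(\tilde p,y)$, we use the coefficients (3:2) of Hestenes and Stiefel, with $\tilde p$ as the direction:

$$a=\frac{(\tilde p,r)}{(\tilde p,y)},\qquad x'=x+a\tilde p,\qquad r'=r-ay,\qquad p'=r'-\frac{(r',y)}{(\tilde p,y)}\,\tilde p. \tag{6:1}$$

These operations are taken to be exact. The iteration finishes when $|r'|\le\varepsilon$. A record consists of five vectors and a depth.

**Theorem 6:1.** *Let $m$ be the first step at which the exact conjugate gradient method has a residual of length at most $\varepsilon/2$. There is an absolute constant $C$ with the following property. If $\eta\le(\varepsilon/2\kappa)^{Cm}$ and $M\ge(m+2E)^2/\delta$, then with probability at least $1-\delta$ the sc-method applied to (6:1) returns $x$ with $|k-Ax|\le\varepsilon$ in at most*

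$$m+E+e\le n+2E$$

*products. It stores $O(\log 2E)$ vectors.*

In an $\eta$-run $y=A\tilde p$, so that $r=k-Ax$ holds exactly. By theorem 3:1 it suffices to show that every $\eta$-run finishes within $m$ steps.

Let $r_i,p_i$ be the exact vectors. The quantity $(r_i,A^{-1}r_i)$ decreases, and hence $|r_i|^2\le\kappa$. We also have $|r_i|\le|p_i|$ and $(p_i,Ap_i)\le(r_i,Ar_i)$.[11] Thus, for $i<m$,

$$\varepsilon/2<|r_i|\le|p_i|\le\kappa.$$

The map from $(r,\tilde p)$ to $(r',p')$ consists of a fixed number of operations, and its only divisor is $(\tilde p,A\tilde p)\ge|\tilde p|^2/\kappa$. On the ball of radius $\varepsilon/4$ about $(r_i,p_i)$ it therefore has a Lipschitz constant $\Lambda=(2\kappa/\varepsilon)^{C_1}$, with $C_1$ absolute.

Let $D_i$ be the distance of the perturbed pair $(r,p)$ from the exact pair after $i$ steps. As long as $D_i+2\kappa\eta\le\varepsilon/4$, we have $D_{i+1}\le\Lambda(D_i+2\kappa\eta)$. Since $D_0=0$, this gives $D_i\le2\kappa\eta(2\Lambda)^i$. For a suitable $C$ the last expression is at most $\varepsilon/8$ for all $i\le m$, so the proviso is met throughout. If the run has not finished earlier, its $m$th residual has length at most $\varepsilon/2+\varepsilon/8$, and it finishes then.

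The very small $\eta$ serves only to make the perturbed iteration follow the exact one. Theorem 3:1 holds for every $\eta$, with $T$ the number of steps needed at that precision.

[11] Hestenes and Stiefel, loc. cit., theorem 5:3.

## 7. The Number of Products Cannot Be Reduced

In this section methods may be randomized and may use unlimited storage. Fix $k$ and $0\le e\le E$. We say that a method has *cost $N$* on a class of nonsingular matrices if the following hold for every $A$ in the class.

(a) Against every source making at most $E$ errors, it returns $x$ with $|x-h|\le\varepsilon$ with probability at least $1-\delta$.

(b) Against every source making at most $e$ errors, with probability at least $1-\delta$ it returns such an $x$ within $N$ products.

The next theorem is an adaptive form of Singleton's bound for codes. It adds $E+e$ to any lower bound proved for a distribution of matrices in the absence of errors.

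**Theorem 7:1.** *Suppose that a method has cost $N$ on a class, and let $A$ be drawn from any distribution on that class. Then $N_0=\max(N-E-e,0)$ products, all known to be correct, suffice to find $h$ within $2\varepsilon$ with probability at least $1-2\delta$.*

Run the given method for $N_0$ correct products, or until it stops. Draw $A'$ from the conditional distribution of $A$, given the answers and the random numbers used so far. Return $h'=A'^{-1}k$. By construction, the joint distribution of $A$, $A'$, and this history is unchanged when $A$ and $A'$ are interchanged.

To estimate $|h-h'|$, imagine the run continued. Let the next $e$ products be formed with $A'$, the next $E$ with $A$, and all later ones with $A'$.

If $A$ is regarded as the true matrix, the first $N_0+e+E\ge N$ answers are those of a source making at most $e$ errors. By (b), the run returns $x$ with $|x-h|\le\varepsilon$, except with probability $\delta$. If $A'$ is regarded as the true matrix, the whole run has at most $E$ errors. By (a) and the symmetry just noted, $|x-h'|\le\varepsilon$, except with probability $\delta$. The triangle inequality completes the proof.

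In particular, if half of the $N$ products may be wrong, so that $e=E\ge N/2$, then $N_0=0$. The problem can then be solved almost as well with no products at all.

**Theorem 7:2.** *Let $|k|=1$ and $\delta=1/10$. For every $n$ there are $\kappa$ and $\varepsilon>0$ such that, for all $E$ and $e\le E$, every method has cost at least $n+E+e$ on the symmetric matrices of order $n$ with eigenvalues in $[1/\kappa,1]$.*

Let $G$ be a square matrix of independent standard normal entries. Choose $\beta$ and $\kappa$ so that $G^*G/\beta$ belongs to the class with probability at least $1/2$, and apply theorem 7:1 to the distribution conditioned on this event. A cost below $n+E+e$ would give a method that uses $n-1$ correct products and finds $h$ within $2\varepsilon$ with probability at least $0.4$, under the unconditioned distribution. We show that this is impossible for small $\varepsilon$. The factor $\beta$ only rescales $\varepsilon$, and we omit it.

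We may suppose that the method is deterministic and submits exactly $n-1$ orthonormal vectors. After $i$ products, take the submitted vectors as the first coordinate vectors and eliminate the corresponding unknowns. There remains a system with matrix $S_i$, of order $n-i$, whose right side $k_i$ is determined by the answers. After a rotation, the next product reveals precisely the first column $(\alpha,g)$ of $S_i$.

We use the following consequence of Bartlett's decomposition and rotational invariance.[12] Given the first $i$ answers, $S_i$ is distributed like $G^*G$ of order $n-i$. Moreover, $\alpha$ is a chi-square variable with $n-i$ degrees of freedom, and $g/\sqrt\alpha$ is an independent standard normal vector.

Write $k_i=(\rho,k')$. Then

$$k_{i+1}=k'-\rho\,g/\alpha,$$

and $g/\alpha$ has a fixed bounded density. Suppose that $k_i\ne0$ and $|k_{i+1}|\le\theta|k_i|$, with $\theta$ small. If $|\rho|\ge\sqrt\theta\,|k_i|$, then $g/\alpha$ lies in a prescribed ball of radius $\sqrt\theta$. Otherwise $|g/\alpha|\ge1/(2\sqrt\theta)$. Both events have probabilities that tend to zero with $\theta$, uniformly over all methods. Hence there is a $\theta$, depending only on $n$, for which $|k_{n-1}|\ge\theta^{n-1}$ with probability at least $0.9$.

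The last coordinate of $h$ is $k_{n-1}/S_{n-1}$. The number $1/S_{n-1}$ is independent of all the answers and has a bounded density. When $|k_{n-1}|\ge\theta^{n-1}$ and $\varepsilon$ is small enough, this coordinate can be guessed within $2\varepsilon$ with probability at most $0.1$. The probability of success is thus at most $0.2$, a contradiction.

Since $|x-h|\le\kappa|k-Ax|$, theorem 6:1 with tolerance $\varepsilon/\kappa$ attains this bound.

[12] It was applied to adaptive products by Braverman, Hazan, Simchowitz, and Woodworth; see footnote 10.

## 8. Extensions of the sc-Method

A step of the preconditioned conjugate gradient method uses one product with $A$ and one with a symmetric matrix $B$. A step of the method that Hestenes and Stiefel give for nonsymmetric systems uses one product with $A$ and one with $A^*$. In either case let a round consist of both products, each perturbed as in (3:1), and call it correct if both are correct.

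**Theorem 8:1.** *For iterations of either kind, suppose that every $\eta$-run finishes within $T$ steps, that at most $E$ rounds are incorrect, and that $M\ge(T+2E)^2/\delta$. With probability at least $1-\delta$, the result of an $\eta$-run is obtained in at most $T+E+e$ rounds, where $e$ is the number of incorrect ones. Only $O(\log 2E)$ records are stored.*

Denote the second pair of round $t$ by $v'_t,y'_t$. For two symmetric matrices, require (3:2) for each pair separately. For $A$ and $A^*$, require

$$(v'_t,y_s)=(y'_t,v_s),\qquad(v_t,y'_s)=(y_t,v'_s). \tag{8:1}$$

In a correct round, each discrepancy is the scalar product of a freshly randomized vector with one of the two errors of round $s$. The proof of theorem 5:1 applies with twice as many events, and the rest of section 5 is unchanged.

## 9. Rounding-Off Errors, and Errors in All Vector Operations

We now trust only the storage and the scalar control, including its random numbers. A *vector operation* is a product $Av$, a combination $\alpha v+\beta w$, or a scalar product $(v,w)$. When performed correctly, these have errors of at most

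$$u|v|,\qquad u(|\alpha||v|+|\beta||w|),\qquad u|v||w|,$$

respectively, and the same operands always give the same result. At most $E$ operations give arbitrary results. A round is correct if all its operations are.

**Theorem 9:1.** *Let $A$ be symmetric with eigenvalues in $[1/\kappa,1]$, where $\kappa$ is known. Let $|k|=1$ and $0<\varepsilon,\delta<1$. Suppose $u\le c_0\varepsilon^2\kappa^{-9/2}$, where $c_0$ is a sufficiently small absolute constant. Set*

$$K_0=1+2\sqrt\kappa\,\ln(7\kappa/\varepsilon^2),\qquad L=\Big\lceil\log_2(2E)\,\ln\frac{6(K_0+2E)}{\delta}\Big\rceil.$$

*There is a method that, with probability at least $1-\delta$, returns $x$ with $|k-Ax|\le\varepsilon$ after $O(K_0+EL)$ vector operations and stores $O(L)$ vectors.*

We use an iteration whose progress can be verified from its present state alone. Let $\gamma=1-1/(2\sqrt\kappa)$. Given two successive estimates $x'$ and $x$, with residuals $r'$ and $r$, the next is[13]

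$$x^+=x+\gamma^2(x-x')+2\gamma(k-Ax). \tag{9:1}$$

We start from $x=x'=0$. Define

$$H=\frac{1+\gamma^2}{2\gamma}I-A,\qquad Q(x,x')=|r|^2-2\gamma(r,Hr')+\gamma^2|r'|^2.$$

The new residual is $r^+=2\gamma Hr-\gamma^2r'$. In exact arithmetic, therefore,

$$Q(x^+,x)=\gamma^2|r|^2-\gamma^2(r^+,r')=\gamma^2Q(x,x'). \tag{9:2}$$

Since $\gamma\ge1/2$, the eigenvalues of $H$ lie in $[0,\,1-3/(4\kappa)]$. Hence

$$Q(x,x')\ge\frac3{4\kappa}\big(|r|^2+\gamma^2|r'|^2\big). \tag{9:3}$$

In particular, $Q\le5$ implies $|x|,|x'|\le7\kappa^{3/2}$. Initially $Q=2\gamma(k,Ak)\le2$.

Let $K\le K_0$ be the least integer with $\gamma^K\le\varepsilon^2/(7\kappa)$. A state is a triple $(i,x,x')$, in which the step number $i$ is kept by the control. It is finished when $i=K$. Call it genuine if the values obtained by correct rounded operations satisfy

$$|x|^2\le100\kappa^3,\qquad|x'|^2\le100\kappa^3,\qquad Q(x,x')\le4\gamma^i. \tag{9:4}$$

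The residuals are recomputed for this test, which takes a fixed number of operations. Since correct operations are reproducible, the test is of kind (B).

We next show that correct steps preserve genuineness. If $|x|,|x'|\le11\kappa^{3/2}$, the test and the step involve a fixed number of vectors of length $O(\kappa^{3/2})$, with bounded coefficients. There is accordingly a number $\Delta=O(u\kappa^3)$ such that the computed $Q$ is within $\Delta$ of the true one, and the true $Q$ after a rounded step is at most $\gamma^2Q+\Delta$. We choose $c_0$ so that $\Delta\le\varepsilon^2/(21\kappa^{3/2})$. Since $\gamma^K\ge\varepsilon^2/(14\kappa)$, this gives

$$3\Delta\le4\gamma^K(1-\gamma),\qquad\Delta\le\gamma^K.$$

The initial state is then genuine. A genuine state has $|x|,|x'|\le11\kappa^{3/2}$ and a true value $Q\le4\gamma^i+\Delta$. If $i<K$, a correct step leads to a true value of at most

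$$4\gamma^{i+2}+2\Delta\le4\gamma^{i+1}-\Delta,$$

and the new state satisfies (9:4). A genuine finished state has $Q\le5\gamma^K$. By (9:3), its residual satisfies $|r|^2\le20\varepsilon^2/21$.

Now apply the method of section 4. Let one round consist of $L$ steps (9:1), or fewer if $K$ is reached, together with tests of all stored records. Depth is counted in rounds, so $T=\lceil K/L\rceil$. Only the first $N=T+2E$ rounds need be considered.

The summaries are formed at random. Put $m=\lceil3\ln(6N/\delta)\rceil$. After a round is over, enter its record in the summary of its block of level $j$ with probability $\min(1,m/2^j)$, independently for each level. Blocks of length $\ell\le m$ are kept entire.

Consider a longer block. Whether a round is correct is settled before its draw is made. Property (S) can fail only if the first $\lfloor\ell/3\rfloor+1$ correct rounds of the block are all passed over, which has probability at most $(1-m/\ell)^{\ell/3}\le\exp(-m/3)$. By Chernoff's inequality, the same number bounds the probability that the summary has more than $2m$ members.

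At most $3N$ blocks are begun. With probability at least $1-\delta$, therefore, (S) holds and $O(L)$ records are stored at all times. Each round then takes $O(L)$ operations. By theorem 4:2, a genuine finished state is returned after $O(LN)=O(K_0+EL)$ operations. This proves the theorem.

The same estimates show that (9:1) reaches the tolerance $\varepsilon$ in every $\eta$-run with $\eta\le c_0\varepsilon^2\kappa^{-9/2}$. Under the assumptions of theorem 3:1, then, $K_0+2E$ products suffice with vectors of only logarithmically many digits.

[13] This is the second-order Richardson iteration of S. P. Frankel, Math. Tables Aids Comput. **4** (1950). The form $Q$ is the Turán determinant of its three-term recurrence.

## 10. Illustrations

*Example 1.* This shows the purpose of the perturbation. Let

$$A=\begin{pmatrix}2&1&0\\1&2&0\\0&0&2\end{pmatrix},\qquad k=p_0=(1,0,0),$$

and run conjugate gradients without perturbation. Suppose that the first product is given wrongly as $y_0=(2,\frac12,\frac12)$. Then $r_1=(0,-\frac14,-\frac14)$ and $p_1=(\frac18,-\frac14,-\frac14)$. The correct second product is $Ap_1=(0,-\frac38,-\frac12)$, and $r_2=(0,-\frac1{28},\frac1{28})$.

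The three residuals are mutually orthogonal, and $(p_1,y_0)=(Ap_1,p_0)=0$. Thus the orthogonality and conjugacy checks available after two products are all satisfied. By (5:1), the error would have been exposed by any second vector whose last two components differ.

*Example 2.* Table 1 follows the sc-method with $T=3$ and $E=2$. Each wrong product is chosen so that its round accepts the preceding record.

Table 1.

| Round $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Product | correct | wrong | correct | correct | wrong | correct | correct |
| $d_t$ | 1 | 2 | 1 | 2 | $\infty$ | 2 | $\infty$ |
| $U$ | 1 | 2 | 1 | 2 | 2 | 2 | 2 |
| $c$ | 0 | 0 | 0 | 0 | 1 | 0 | 1 |

A false result becomes the candidate in round 5, but $U-c=1=t-2E$, and the method continues. Round 6 removes it. In round 7 the condition (3:3) holds, and a genuine result is returned after exactly $T+2E$ products.
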